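# The price of centering a confidence band at a shape restricted estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a standard confidence band must be widened if it is centered at an estimator that satisfies a shape restriction. In the Gaussian model with known covariance matrix, the worst case factor over convex restrictions tends to $\sqrt2$ as the critical value grows. For every closed convex restriction and every convex coercive loss, there is a restricted estimator whose risk nowhere exceeds the risk of the unrestricted estimator with doubled variance. Consequently, a 95% sup-$t$ band with critical value $c$ can always be replaced by a band around a restricted estimator with critical value $\sqrt2(c+0.42)$. The triangle inequality gives only $2c$. Under nonnegativity and adding up, no estimator achieves a factor below $\sqrt2$ as the dimension grows. Weighted least squares projections can lose an unbounded factor, whichever fixed weight matrix is used. Our general estimator comes from optimal transport and a minimax argument and is not explicit. With independent coordinates, a simple convex program attains the factor $\sqrt2$ asymptotically.

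**Keywords:** Shape restrictions, confidence bands, critical values, optimal transport, convex order.

## 1 Introduction

A researcher who believes in a shape restriction usually wants to report an estimate that satisfies it, together with a confidence band around that estimate. Freyberger and Reeves (2018) provide a general method for doing so. They project an unrestricted estimator onto a closed convex set, measure the distance between the projection and a hypothesized parameter with a sup-$t$ statistic, and invert the test. In their two dimensional example the resulting critical value is never above the unrestricted one, and in their simulations the bands are often much narrower. Their general theory covers every convex restriction, but it does not compare the two critical values.

In this paper we make that comparison and treat the restricted estimator as a choice. Given a convex restriction, is there always an estimator satisfying it around which the standard band remains valid? If not, how much wider must the band be?

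We answer these questions in the Gaussian model in which Freyberger and Reeves compute their critical values. Let $X=\theta_0+Z$ with $Z\sim N(0,\Sigma)$, where $\Sigma$ is known and $\theta_0$ lies in a closed convex set $\Theta_R\subseteq\mathbb R^K$. Our main result is that for every convex and coercive loss $\ell\geq 0$ there is an estimator $\delta$ with values in $\Theta_R$ such that
$$
\sup_{\theta\in\Theta_R}E_\theta\,\ell(\delta(X)-\theta)\le E\,\ell(\sqrt2\,Z).\tag{1}
$$
For a suitable loss, (1) yields sup-$t$ critical values of at most $\sqrt2(c_{ur}+0.42)$ at the 95% level, where $c_{ur}$ is the unrestricted critical value.

The constant cannot be improved. If the coordinates are nonnegative and add up to a known and sufficiently large total, every restricted estimator has a critical value of at least $(\sqrt2-o(1))c_{ur}$ at some parameter as $K\to\infty$. The choice of estimator also matters. We give a restriction under which every weighted least squares projection has a critical value of at least order $\sqrt K$, while $c_{ur}$ is of order $\sqrt{\log K}$.

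These are worst case results, and they concern bands and tests based on the distance to a restricted estimator. Intersecting the standard band with $\Theta_R$ never widens it, but the result can be empty and need not have a center in $\Theta_R$.

Our results relate to several strands of the literature. Under quadratic loss a convex restriction is free, because projecting in the geometry of the loss reduces the error. For other losses, the known guarantees that a restriction does no harm apply to particular sets. Kelly (1989) and Hwang and Peddada (1994) treat single coordinates under order restrictions, and Cox (2026) treats confidence intervals under one inequality. Chernozhukov, Fernández-Val, and Galichon (2009) and Chen et al. (2021) construct operators that impose shapes such as monotonicity or convexity without increasing the sup-norm error. Our lower bound shows that no such operator exists for the simplex, even if the guarantee is only required with high probability.

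It is well known that a given projection can do harm; see Lee (1988) and Shinozaki and Chang (1999). The closest recent paper is Freyberger and Kappenberg (2026), who choose the weight matrix of a projection subject to a no-harm condition, in fixed dimension and under quadratic loss. We optimize over all restricted estimators. For arbitrary convex sets and norms, the best previous guarantee that we know is the factor 2 obtained by projecting in the norm of the loss. That argument is standard in optimal recovery (Traub, Wasilkowski, and Woźniakowski 1988) and in making privatized statistics consistent (Barak et al. 2007). Our lower bound rests on a threshold for sparse support recovery of the kind studied by Gao and Stoev (2021), and we prove the version we need.

The proof of (1) transports the distribution of the data to the distribution of the noise and subtracts the result from the data. Dittmer, Schönlieb, and Maass (2020) use the idea that residuals should be distributed like the noise to train denoisers. García Trillos and Sen (2023) and Jaffe, Ignatiadis, and Sen (2025) use optimal transport to constrain the distribution of the estimates instead. We combine two observations: the transport residual automatically produces an estimator that satisfies every convex restriction satisfied by the prior, and its monotonicity lowers the factor from 2 to $\sqrt2$. The first is a displacement bound. For related bounds see Calvez, Poyato, and Santambrogio (2023) and Khudiakova, Maas, and Pedrotti (2024), and see Gwóźdź (2026) for the regularity of the same transport map.

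**Outline:** Section 2 illustrates the problem. Section 3 contains the general upper and lower bounds. Section 4 gives an explicit estimator for independent coordinates and an extension to approximately normal estimators. Section 5 concludes. Proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_\infty$ for the maximum norm. The $j$th unit vector is $e_j$, and $x_{-j}$ is $x$ without its $j$th coordinate. The standard normal density in any dimension is $\phi$, the univariate distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A map $r:\mathbb R^K\to\mathbb R^K$ is *monotone* if $(r(x)-r(y))'(x-y)\ge0$ for all $x,y$. A function $\ell$ is *coercive* if $\ell(z)\to\infty$ as $\|z\|\to\infty$.

## 2 Illustrative example

Let $X=\theta_0+Z$ with $Z\sim N(0,I_K)$, and fix $\alpha\in(0,1)$. The standard band is $X_k\pm c_{ur}$, where $c_{ur}$ is the $1-\alpha$ quantile of $\|Z\|_\infty$. It satisfies $c_{ur}/\sqrt{2\log K}\to1$. Freyberger and Reeves use the estimator
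$$
\hat\theta_r=\arg\min_{\theta\in\Theta_R}(X-\theta)'\Omega(X-\theta)
$$
and replace $c_{ur}$ by the $1-\alpha$ quantile of $\|\hat\theta_r-\theta_0\|_\infty$.

Suppose that $\Theta_R=\{\theta:\theta_1\ge\|\theta_{-1}\|\}$, $\theta_0=0$ and $\Omega=I_K$. With probability approaching one, $\hat\theta_{r,1}=(Z_1+\|Z_{-1}\|)/2$, which is about $\sqrt K/2$. The projection gathers the noise of many coordinates into one. A large weight on the first coordinate would prevent this, but no weight matrix helps if every coordinate can play that role.

**Proposition 1.** *Let $X\sim N(\theta_0,I_K)$ and*
$$
\Theta_R=\{\theta:\theta_j+\tfrac34\|\theta_{-j}\|\le\sqrt K\text{ for }j=1,\dots,K\}.
$$
*There is a sequence $\eta_K\to0$ such that for every nonrandom, symmetric, positive definite $\Omega$ there is a $\theta_0\in\Theta_R$ with*
$$
P_{\theta_0}\big(\|\hat\theta_r-\theta_0\|_\infty>\sqrt K/15\big)\ge1-\eta_K .
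$$

The inverted confidence set always contains $\hat\theta_r$, and it contains $\theta_0$ with probability at least $1-\alpha$. Hence, with probability at least $1-\alpha-\eta_K$, the band itself is wider than $\sqrt K/15$ at some coordinate.

A natural alternative is to minimize $\|X-\theta\|_\infty$ over $\Theta_R$. By the triangle inequality the error is then at most $2\|Z\|_\infty$. For this estimator the factor 2 cannot be lowered. Let $K=2m$, let a bar denote the average of the first $m$ coordinates, and for $\epsilon>0$ take
$$
\Theta_R=\{\theta:\max_{k>m}|\theta_k|\le\epsilon\bar\theta\},\qquad\theta_0=0 .
$$
The cube of radius $t$ around $Z$ meets $\Theta_R$ if and only if $(\max_{k>m}|Z_k|-t)_+\le\epsilon(\bar Z+t)$. With probability approaching one, the smallest such radius is $t=(\max_{k>m}|Z_k|-\epsilon\bar Z)/(1+\epsilon)$, and every minimizer has first $m$ coordinates $Z_k+t$. The error is therefore at least $(1+(1+\epsilon)^{-1}+o_p(1))c_{ur}$.

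Some loss is unavoidable. Informally, suppose that $\theta_0\ge0$ has a known sum, with $\sqrt K$ coordinates equal to $a$ and the others zero. The smallest observation at a nonzero coordinate is about $a-\sqrt{\log K}$. If $a$ is well below $2\sqrt{\log K}$, far more than $\sqrt K$ zero coordinates produce equally large observations. An estimator with the correct sum cannot put substantial mass on all of these candidates, so it misses some nonzero coordinate by almost $a$. The threshold $2\sqrt{\log K}$ is asymptotically $\sqrt2\,c_{ur}$. Theorem 2 makes this precise.

## 3 General setup

A *restricted estimator* is a measurable map $\delta:\mathbb R^K\to\Theta_R$. If $r(x)=x-\delta(x)$ is its residual, its error is
$$
\delta(X)-\theta_0=Z-r(X).
$$
Suppose that the residual is about as large as the noise. If the two can point in opposite directions, the error can be twice the noise. If they were independent, the error would behave like $\sqrt2Z$. We show that a monotone residual is at least as good as an independent one. We also show that, under any compactly supported prior on $\Theta_R$, there is a monotone residual that is distributed exactly like the noise and keeps $\delta$ inside $\Theta_R$.

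### 3.1 Assumptions and main result

**Assumption 1.** $X=\theta_0+Z$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is known and positive definite.

**Assumption 2.** $\theta_0$ belongs to a known closed convex set $\Theta_R\subseteq\mathbb R^K$.

In the notation of Freyberger and Reeves, $X$ is $\kappa_n\hat\theta_{ur}$, and the rate $\kappa_n$ is absorbed into $\theta_0$ and $\Theta_R$. For a loss $\ell$, let $R(\theta,\delta)=E_\theta\,\ell(\delta(X)-\theta)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every compactly supported prior $\pi$ on $\Theta_R$ there is a bounded restricted estimator $\delta_\pi$ such that, simultaneously for all convex $\ell:\mathbb R^K\to[0,\infty)$,*
$$
\int R(\theta,\delta_\pi)\,\pi(d\theta)\le E\,\ell(\sqrt2Z).
$$

*(b) For every convex and coercive $\ell:\mathbb R^K\to[0,\infty)$ there is a restricted estimator $\delta$, depending on $\ell$, $\Sigma$ and $\Theta_R$, such that*
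$$
\sup_{\theta\in\Theta_R}R(\theta,\delta)\le E\,\ell(\sqrt2Z).
$$

In any norm, therefore, a convex restriction can be imposed while multiplying the expected error by at most $\sqrt2$. If $X$ is a sample mean, imposing the restriction need never cost more than discarding half of the sample.

**Remark 1.** The posterior mean is a restricted estimator, but it does not satisfy (a). Let $K=1$, $\Sigma=1$, and let $\pi$ be uniform on $\{-a,a\}$ with $a$ large. The posterior mean $a\tanh(aX)$ errs by almost $2a$ with probability at least $\Phi(-a-1)$. For $\ell(z)=(|z|-1.9a)_+$ its Bayes risk is thus at least $e^{-(1/2+o(1))a^2}$, whereas $E\,\ell(\sqrt2Z)\le e^{-0.9a^2}$.

### 3.2 Rectangular confidence sets

Let $\{q_l\}$ be a finite or infinite family of nonzero vectors spanning $\mathbb R^K$. For a series estimator these are the vectors of basis functions at different points. Define
$$
T(z)=\sup_l\frac{|q_l'z|}{\sqrt{q_l'\Sigma q_l}},
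$$
and let $c_{ur}$ be the $1-\alpha$ quantile of $T(Z)$. For a restricted estimator $\delta$, let $c_\delta(\theta)$ be the $1-\alpha$ quantile of $T(\delta(X)-\theta)$ under $\theta$. Test inversion gives
$$
CI_\delta=\{\theta\in\Theta_R:T(\delta(X)-\theta)\le c_\delta(\theta)\}.
$$
This set contains $\delta(X)$ and has coverage at least $1-\alpha$. It is the set of Freyberger and Reeves when $\delta=\hat\theta_r$. Finally, define
$$
\bar c=E\big(T(Z)\mid T(Z)>c_{ur}\big),\qquad m_\alpha=\frac{\phi(z_{1-\alpha})}{\alpha}-z_{1-\alpha}.
$$
The number $\bar c$ can be simulated from the same draws as $c_{ur}$, and $m_{0.05}<0.418$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) There is a restricted estimator $\delta$ with*
$$
\sup_{\theta\in\Theta_R}c_\delta(\theta)\le\sqrt2\,\bar c\le\sqrt2\,(c_{ur}+m_\alpha).
$$
*In particular, the band $q_l'\delta(X)\pm\sqrt2\,\bar c\sqrt{q_l'\Sigma q_l}$ has simultaneous coverage at least $1-\alpha$ and always contains the projections of $CI_\delta$.*

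*(b) For $\alpha=0.05$ there is a restricted estimator $\tilde\delta$ with $\tilde\delta(x)=x$ for all $x\in\Theta_R$ and $\sup_{\theta\in\Theta_R} c_{\tilde\delta}(\theta)\le t$, where $t=\sqrt2(c_{ur}+0.43)$. Whenever $\{\theta:T(\theta-X)\le t+c_{ur}\}\subseteq\Theta_R$, the set $CI_{\tilde\delta}$ is contained in the standard set $\{\theta:T(\theta-X)\le c_{ur}\}$.*

Part (b) preserves an attractive feature of test inversion: nothing is lost when the unrestricted estimate is far inside $\Theta_R$. At the 95% level $c_{ur}\ge z_{0.975}$, so the bound in (a) is always below $1.72\,c_{ur}$.

### 3.3 Sharpness

The factor $\sqrt2$ is needed for a familiar restriction, namely shares or other nonnegative quantities with a known total.

**Theorem 2.** *Let $X\sim N(\theta_0,I_K)$ and $\Theta_R=\{\theta\ge0:\sum_k\theta_k=M_K\}$, where $M_K\ge2\sqrt{K\log K}$. For every $\rho<\sqrt2$,*
$$
\lim_{K\to\infty}\ \sup_\delta\ \inf_{\theta\in\Theta_R}P_\theta\Big(\|\delta(X)-\theta\|_\infty\le\rho\sqrt{2\log K}\Big)=0,
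$$
*where the supremum is over all restricted estimators.*

For shares that sum to one and have standard errors $n^{-1/2}$, the condition on $M_K$ is $n\ge4K\log K$. The standard band, recentered at any estimator that satisfies the restriction, then has worst case coverage tending to zero. This remains true if it is first widened by 41%.

Since $E\|Z\|_\infty\le\sqrt{2\log(2K)}$, the constant in Theorem 1(b) is optimal. Moreover, Corollary 1 and Theorem 2 show that for every $\alpha\in(0,1)$,
$$
\lim_{c\to\infty}\ \sup\Big\{\inf_\delta\sup_{\theta\in\Theta_R}\frac{c_\delta(\theta)}{c_{ur}}\Big\}=\sqrt2,
$$
where the outer supremum is over all $K$, $\Sigma$, $\{q_l\}$ and closed convex $\Theta_R$ with $c_{ur}\ge c$.

**Remark 2.** A large critical value can affect coordinates that the restriction does not involve. Append an unrestricted coordinate to the model of Theorem 2, estimate it by $X_{K+1}$, and estimate the others from $X_1,\dots,X_K$. The critical value does not depend on $\theta_{K+1}$. Whenever $CI_\delta$ covers $\theta_0$, its projection on the last coordinate therefore contains $X_{K+1}\pm c_\delta(\theta_0)$.

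**Remark 3.** Some restrictions have no price. Suppose that $\theta_1\le\dots\le\theta_K$ and $q_l=e_l$, and let $\sigma_k^2=\Sigma_{kk}$. The monotonized band has bounds $\max_{j\le k}(X_j-c_{ur}\sigma_j)$ and $\min_{j\ge k}(X_j+c_{ur}\sigma_j)$. Its midpoint is increasing in $k$, and it is within $c_{ur}\sigma_k$ of $\theta_{0,k}$ whenever the standard band covers.

## 4 Conditional mean estimation and other settings

### 4.1 Discrete regressors

With a discrete regressor, the unrestricted estimator is a vector of cell means, and these are independent given the regressors. In this case the factor $\sqrt2$ is attained by an explicit estimator, and normality is not needed. Define
$$
\hat\theta_\lambda=\arg\min_{\theta\in\Theta_R}\sum_{k=1}^K\cosh\Big(\lambda\,\frac{X_k-\theta_k}{\sigma_k}\Big),\qquad\lambda=\sqrt{\log(2K/\alpha)}.
$$
The objective is smooth, strictly convex and coercive, and $\hat\theta_\lambda=X$ if $X\in\Theta_R$.

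**Theorem 3.** *Let Assumption 2 hold. Suppose that $X_k=\theta_{0,k}+\sigma_kU_k$ with known $\sigma_k>0$, where $U_1,\dots,U_K$ are independent and $E\,e^{tU_k}\le e^{t^2/2}$ for all real $t$. Then*
$$
P\Big(|\hat\theta_{\lambda,k}-\theta_{0,k}|\le\sqrt2\,\sigma_k\sqrt{2\log(2K/\alpha)}\ \text{ for all }k\Big)\ge1-\alpha .
$$

This band requires one convex program and no test inversion. By Theorem 2, its leading constant is the best possible for a band that is centered at a restricted estimator and applies to all convex restrictions.

### 4.2 Approximately normal estimators

Kernel, series and instrumental variables estimators are only approximately normal. We have not shown that the estimator in Corollary 1 is continuous, so we add a vanishing amount of artificial noise. Let $\hat\theta_{ur}$ estimate $\theta_0\in\Theta_R\subseteq\mathbb R^{K_n}$ at rate $\kappa_n$. Let $\xi\sim N(0,I_{K_n})$ be independent of everything else, let $0<\varepsilon_n\to0$, and define
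$$
\hat\theta=\kappa_n^{-1}\,\delta\big(\kappa_n\hat\theta_{ur}+\varepsilon_n\hat\Sigma^{1/2}\xi\big).
$$
Here $\delta$, and $\bar c$ below, are those of Corollary 1(a) for the set $\kappa_n\Theta_R$ and the covariance matrix $(1+\varepsilon_n^2)\hat\Sigma$. We take $\hat\Sigma$ to be positive definite and rounded to rational entries, which ensures measurability.

**Corollary 2.** *Let Assumption 2 hold. Suppose that, uniformly over $P\in\mathcal P$:*

1. *$\|\kappa_n(\hat\theta_{ur}-\theta_0)-Z_n\|=o_p(\varepsilon_n)$, where $Z_n\sim N(0,\Sigma)$ and the eigenvalues of $\Sigma$ are bounded away from zero.*
2. *$\|\hat\Sigma-\Sigma\|=o_p(1)$, and $\hat\Sigma$ is independent of $Z_n$.*

*Then*
$$
\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\Big(\kappa_n|q_l'(\hat\theta-\theta_0)|\le\bar c\sqrt{2(1+\varepsilon_n^2)\,q_l'\hat\Sigma q_l}\ \text{ for all }l\Big)\ge1-\alpha .
$$

Apart from independence, conditions 1 and 2 follow from Assumptions 2 and 3 of Freyberger and Reeves (2018). Independence is an additional requirement. It can be arranged by estimating $\Sigma$ from a separate subsample.

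## 5 Conclusion

In the Gaussian model, any convex restriction can be imposed at the cost of at most doubling the variance, under any given convex coercive loss. Nonnegativity with adding up requires this cost in the sup-norm as the dimension grows. The same constant governs the critical values of tests based on restricted estimators.

Two questions remain open. For correlated coordinates, Theorem 1(b) proves existence only, and we do not know an efficient algorithm that attains the bound. We have also not studied whether one estimator can combine the worst case guarantee with the large gains that projections often deliver near the boundary.

## A Useful lemmas

We use three classical results.

* **Brenier's theorem** (Brenier 1991; Villani 2003, Theorem 2.12). Let $\mu$ and $\nu$ be absolutely continuous distributions on $\mathbb R^K$ with finite second moments. There is a lower semicontinuous convex function $g$, with conjugate $g^*(x)=\sup_z(x'z-g(z))$, such that $\nabla g$ maps $\mu$ to $\nu$, $\nabla g^*$ maps $\nu$ to $\mu$, and $\nabla g(\nabla g^*(x))=x$ for $\nu$-almost every $x$.
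* **Komlós' theorem** (Komlós 1967). A sequence bounded in $L^1$ has a subsequence such that its Cesàro averages, and those of every further subsequence, converge almost surely to an integrable limit.
* **Gaussian isoperimetry** (Borell 1975). If $f$ is 1-Lipschitz, $W\sim N(0,I_K)$ and $P(f(W)\le c)\ge\Phi(z)$, then $P(f(W)\le c+s)\ge\Phi(z+s)$ for all $s\ge0$.

**Lemma 1.** *Let $\pi$ be a distribution on a compact convex set $C\subset\mathbb R^K$, and let $p(x)=\int\phi(x-\theta)\,\pi(d\theta)$. There is a measurable monotone map $r$ such that*

1. *$r(X)\sim N(0,I_K)$ if $X$ has density $p$;*
2. *$x-r(x)\in C$ for almost every $x$.*

*Proof.* Apply Brenier's theorem with $\mu=N(0,I_K)$ and with $\nu$ having density $p$. Both densities are positive, so the convex functions $g$ and $g^*$ are finite almost everywhere, and hence everywhere. Let $r(x)$ be the subgradient of $g^*$ at $x$ with the smallest norm. This map is measurable and monotone, and it satisfies the first claim. For the second claim it suffices to show that $\nabla g(z)-z\in C$ wherever $g$ is differentiable. We compare $g$ with a translate, using level sets as in the uniqueness proof of McCann (1995).

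Fix $v\in\mathbb R^K$. Let $h(v)=\max_{\theta\in C}v'\theta$ and $w(x)=\exp(v'x+\|v\|^2/2)$. Since $\phi(x+v-\theta)w(x)=\phi(x-\theta)e^{v'\theta}$,
$$
p(x+v)\,w(x)\le e^{h(v)}p(x).\tag{2}
$$
Define the convex function
$$
g_v(z)=g(z+v)-v'z-\|v\|^2/2 .
$$
Its gradient $\nabla g(z+v)-v$ maps the density $\phi(\cdot+v)$ to the density $p(\cdot+v)$. Its conjugate $g_v^*(x)=g^*(x+v)-v'x-\|v\|^2/2$ is finite. Let $D=g_v-g$ and $\tilde D=g^*-g_v^*$.

At $x=\nabla g(z)$ we have $g^*(x)=x'z-g(z)$ and $g_v^*(x)\ge x'z-g_v(z)$. The same holds with $g$ and $g_v$ exchanged. Hence, for almost every $z$,
$$
\tilde D(\nabla g(z))\le D(z)\le\tilde D(\nabla g_v(z)).\tag{3}
$$
Convexity gives $v'\nabla g(z+v)\ge g(z+v)-g(z)$, so almost everywhere
$$
\phi(z+v)\,w(\nabla g_v(z))=\phi(z)\,e^{v'\nabla g(z+v)-v'z-\|v\|^2}\ge\phi(z)\,e^{D(z)-\|v\|^2/2}.\tag{4}
$$
For every real $t$ we obtain
$$
\begin{aligned}
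e^{t-\|v\|^2/2}\int_{\{D>t\}}\phi(z)\,dz
&\le\int_{\{D>t\}}\phi(z+v)\,w(\nabla g_v(z))\,dz\\
&\le\int_{\{\tilde D>t\}}p(x+v)\,w(x)\,dx\\
&\le e^{h(v)}\int_{\{\tilde D>t\}}p(x)\,dx\\
&\le e^{h(v)}\int_{\{D>t\}}\phi(z)\,dz .
\end{aligned}
$$
The first line is (4). The second uses the right inequality in (3) and the transport property of $\nabla g_v$. The third is (2). The fourth uses the left inequality in (3) and the transport property of $\nabla g$.

If $t>h(v)+\|v\|^2/2$, the open set $\{D>t\}$ therefore has measure zero and is empty. Thus, for all $z$ and $v$,
$$
g(z+v)-g(z)-v'z\le h(v)+\|v\|^2 .
$$
Replace $v$ by $\epsilon v$, divide by $\epsilon$ and let $\epsilon\downarrow0$. Wherever $g$ is differentiable, we get $v'(\nabla g(z)-z)\le h(v)$ for all $v$. This means that $\nabla g(z)-z\in C$. $\square$

The next lemma uses the standard Gaussian interpolation; see for example Pisier (1986).

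**Lemma 2.** *Let $r$ be measurable and monotone, with $z-r(z)$ essentially bounded. Let $Z$ and $W$ be independent $N(0,I_K)$ vectors. For every convex $\ell:\mathbb R^K\to[0,\infty)$,*
$$
E\,\ell(Z-r(Z))\le E\,\ell(W-r(Z)).
$$

*Proof.* First let $r$ be smooth with bounded Jacobian $J$, and let $\ell$ be smooth with bounded gradient and bounded Hessian $H$. For $\tau\in[0,\pi/2]$ define $V_\tau=Z\cos\tau+W\sin\tau-r(Z)$. Gaussian integration by parts gives
$$
E\,\nabla\ell(V_\tau)'Z=E\operatorname{tr}\big[H(V_\tau)(I_K\cos\tau-J(Z))\big],\qquad
E\,\nabla\ell(V_\tau)'W=\sin\tau\,E\operatorname{tr}H(V_\tau).
$$
Therefore
$$
\frac{d}{d\tau}E\,\ell(V_\tau)=E\,\nabla\ell(V_\tau)'(W\cos\tau-Z\sin\tau)=\sin\tau\,E\operatorname{tr}\big[H(V_\tau)J(Z)\big].
$$
This is nonnegative because $H$ and $J+J'$ are positive semidefinite. Comparing $\tau=0$ with $\tau=\pi/2$ proves the claim in the smooth case.

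Next let $r$ be general and let $\ell$ be Lipschitz. Convolve both with a smooth symmetric density whose compact support shrinks to the origin. This preserves monotonicity and convexity and yields the required bounded derivatives. The smoothed losses converge uniformly, and the smoothed versions of $z-r(z)$ converge boundedly almost everywhere. Hence the inequality passes to the limit.

Finally, a general $\ell$ is the increasing limit of the Lipschitz convex functions $\ell_m(z)=\inf_y(\ell(y)+m\|z-y\|)$, and monotone convergence applies. $\square$

## B Proof of Theorem 1

Multiplying $X$ and $\Theta_R$ by $\Sigma^{-1/2}$ and replacing $\ell$ by $\ell(\Sigma^{1/2}\,\cdot)$, we may assume that $\Sigma=I_K$.

*Part (a).* Let $C\subseteq\Theta_R$ be the convex hull of the support of $\pi$, and take $r$ from Lemma 1. Put $\delta_\pi(x)=x-r(x)$, redefined on a null set so that all its values lie in $C$. Let $\vartheta\sim\pi$, $Z$ and $W$ be independent, with $W\sim N(0,I_K)$. For each fixed $\theta$, Lemma 2 applies to $z\mapsto r(\theta+z)$. Integrating over $\theta$ gives
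$$
\int R(\theta,\delta_\pi)\,\pi(d\theta)=E\,\ell\big(Z-r(\vartheta+Z)\big)\le E\,\ell\big(W-r(\vartheta+Z)\big).
$$
By Lemma 1, $r(\vartheta+Z)\sim N(0,I_K)$, and this vector is independent of $W$. The right side therefore equals $E\,\ell(\sqrt2Z)$.

*Part (b).* Let $V=E\,\ell(\sqrt2Z)$, which we may assume to be finite. Let $\theta^1,\theta^2,\dots$ be dense in $\Theta_R$, and let $\mathcal D$ be the convex set of bounded restricted estimators. On $\mathcal D$ the risk is finite and convex in $\delta$. Hence, for each $m$, the set
$$
\{y\in\mathbb R^m:\text{there is a }\delta\in\mathcal D\text{ with }y_i\ge R(\theta^i,\delta)\text{ for all }i\le m\}
$$
is nonempty and convex. Suppose it were disjoint from $\{y:\max_iy_i<V+1/m\}$. A separating hyperplane would then give probabilities $\pi_1,\dots,\pi_m$ with $\sum_i\pi_iR(\theta^i,\delta)\ge V+1/m$ for all $\delta\in\mathcal D$, contradicting (a). So there is a $\delta_m\in\mathcal D$ with
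$$
R(\theta^i,\delta_m)<V+1/m\qquad\text{for all }i\le m .
$$

A convex coercive function satisfies $\ell(z)\ge a\|z\|-b$ for some $a>0$ and $b$. Thus $(\delta_m)$ is bounded in $L^1(P_{\theta^1})$. Applying Komlós' theorem to each coordinate in turn gives a subsequence whose Cesàro averages $\bar\delta_n$ converge almost everywhere. Since $\Theta_R$ is closed and convex, the limit $\delta$ is a restricted estimator after modification on a null set.

By convexity, $\limsup_nR(\theta^i,\bar\delta_n)\le V$ for each $i$. Fatou's lemma then gives $R(\theta^i,\delta)\le V$. Fatou's lemma also shows that
$$
\theta\mapsto R(\theta,\delta)=\int\ell(\delta(x)-\theta)\,\phi(x-\theta)\,dx
$$
is lower semicontinuous. Hence $R(\theta,\delta)\le V$ on all of $\Theta_R$. $\square$

## C Proof of Theorem 2

Let $s=\lfloor\sqrt{K-1}\rfloor$, $N=s^2$ and $u=\sqrt{2\log s}$, so that $\sqrt{2\log K}/u\to\sqrt2$. Choose $\epsilon\in(0,1/4)$ with $2-3\epsilon>\sqrt2\rho$, and put
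$$
a=(2-2\epsilon)u,\qquad t=(2-3\epsilon)u .
$$
For large $K$ we have $t\ge\rho\sqrt{2\log K}$.

Draw $S$ uniformly among the subsets of $\{1,\dots,N\}$ with $s$ elements. Let $\theta_k=a$ for $k\in S$, let $\theta_K=M_K-as$, and set all other coordinates to zero. Then $\theta\in\Theta_R$, because $as\le2\sqrt{K\log K}$. It suffices to show that, under this prior, the event $B=\{\|\delta(X)-\theta\|_\infty\le t\}$ has probability tending to zero uniformly in $\delta$.

Define $A=\{k\le N:\delta_k(X)\ge\epsilon u\}$. On $B$ we have $S\subseteq A$, because $a-t=\epsilon u$. Since $\delta(X)\in\Theta_R$, on $B$ we also have
$$
\epsilon u|A|\le M_K-\delta_K(X)\le as+t\le4us .
$$
Thus $B$ implies $S\subseteq A$ and $|A|\le4s/\epsilon$.

Let $j^*$ be the element of $S$ with the smallest observation. Put $S'=S\setminus\{j^*\}$ and $b=\min_{k\in S'}X_k$. Given $X$ and $S'$, the possible values of $j^*$ are the indices $j\le N$ with $j\notin S'$ and $X_j<b$. By Bayes' rule their conditional probabilities are proportional to $e^{aX_j}$. If $n^*$ of these indices have $X_j\ge b-1$, each conditional probability is at most $e^a/n^*$. Since $A$ is a function of $X$,
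$$
P(B)\le P\big(j^*\in A,\ |A|\le4s/\epsilon\big)\le E\min\Big\{1,\frac{4s\,e^a}{\epsilon\,n^*}\Big\}.\tag{5}
$$
The right side does not depend on $\delta$.

The variable $b-a$ is the second smallest of $s$ independent standard normals, so $b=(1-2\epsilon+o_p(1))u$. With probability approaching one, therefore, $1\le b\le(1-\epsilon)u$. Condition on $S$ and on $(X_k)_{k\in S}$ in this event. Each of the other $N-s$ observations falls in $[b-1,b)$ independently, with probability at least
$$
\phi((1-\epsilon)u)=s^{-(1-\epsilon)^2}/\sqrt{2\pi}.
$$
Their expected number is at least a constant times $s^{1+2\epsilon-\epsilon^2}$. Chebyshev's inequality gives $P(n^*\ge s^{1+\epsilon})\to1$. Since $e^a=s^{o(1)}$, the right side of (5) tends to zero. $\square$

## D Remaining proofs

*Proof of Proposition 1.* We may assume that $K\ge4$. Let $m=\lfloor K/4\rfloor$, let $\omega$ be the $m$th largest eigenvalue of $\Omega$, and let $Q$ be the orthogonal projection onto the span of $m$ leading eigenvectors. Since $\sum_j\|Qe_j\|^2=m$, some $j$ has $\|Qe_j\|\le1/2$. Take $\theta_0=\sqrt Ke_j$. At this point the $j$th constraint binds and all others have slack $\sqrt K/4$.

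Let $d=\hat\theta_r-\theta_0$ and suppose that $\|d\|_\infty\le\sqrt K/15$. The $j$th constraint says that $d$ belongs to the cone
$$
\Lambda=\{y:y_j+\tfrac34\|y_{-j}\|\le0\}.
$$
Hence $\|d\|\le\frac53|d_j|\le\sqrt K/9$. The constraint functions are $\frac54$-Lipschitz, so all other constraints are slack at $\hat\theta_r$. It follows that $d$ is a local, and hence global, minimizer of $(Z-y)'\Omega(Z-y)$ over $\Lambda$. The vector $\nu=\Omega(Z-d)$ therefore lies in the polar cone $\{\nu:\|\nu_{-j}\|\le\frac34\nu_j\}$, which gives $\nu_j\ge\frac45\|\nu\|$.

The nonrandom vector $w=\Omega(I_K-Q)e_j/\omega$ has $\|w\|\le1$, and
$$
\nu_j=(Qe_j)'\nu+\omega\,w'(Z-d)\le\tfrac12\|\nu\|+\omega(|w'Z|+\|d\|).
$$
Also $\|\nu\|\ge\|Q\nu\|\ge\omega(\|QZ\|-\|d\|)$. Combining these three inequalities yields
$$
0.3\|QZ\|-|w'Z|\le1.3\|d\|\le0.145\sqrt K .
$$
Now $\|QZ\|^2\sim\chi^2_m$, and $w'Z$ has mean zero and variance at most one. The left side divided by $\sqrt K$ therefore converges in probability to $0.15$, uniformly in $\Omega$. So the probability that $\|d\|_\infty\le\sqrt K/15$ tends to zero uniformly. $\square$

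*Proof of Corollary 1.* The function $T$ is a norm, so $T(Z)$ is continuously distributed and $E(T(Z)-c_{ur})_+=\alpha(\bar c-c_{ur})>0$. Apply Theorem 1(b) with $\ell(z)=(T(z)-\sqrt2c_{ur})_+$. By Markov's inequality, for all $\theta\in\Theta_R$ and $y>0$,
$$
P_\theta\big(T(\delta(X)-\theta)>\sqrt2(c_{ur}+y)\big)\le\frac{\alpha(\bar c-c_{ur})}{y}.\tag{6}
$$
Taking $y=\bar c-c_{ur}$ gives $c_\delta(\theta)\le\sqrt2\bar c$.

The function $T(\Sigma^{1/2}\,\cdot)$ is 1-Lipschitz. Gaussian isoperimetry therefore gives
$$
P(T(Z)>c_{ur}+y)\le1-\Phi(z_{1-\alpha}+y)\qquad\text{for }y\ge0.\tag{7}
$$
Integrating over $y$ yields $\alpha(\bar c-c_{ur})\le\phi(z_{1-\alpha})-\alpha z_{1-\alpha}=\alpha m_\alpha$. This proves (a).

For (b), let $\tilde\delta(x)=x$ on $\Theta_R$ and $\tilde\delta(x)=\delta(x)$ elsewhere. Its error is either $Z$ or $\delta(X)-\theta$. Since $c_{ur}\ge1.959$, we have $z_{0.95}+t-c_{ur}>3.06$. By (6) and (7),
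$$
P_\theta\big(T(\tilde\delta(X)-\theta)>t\big)\le0.05\cdot\frac{0.418}{0.43}+1-\Phi(3.06)<0.0487+0.0012<0.05 .
$$
Under the inclusion stated in (b), $\tilde\delta(X)=X$, so every $\theta\in CI_{\tilde\delta}$ has $T(X-\theta)\le t$. For such a $\theta$, the point $\theta+z$ lies in $\Theta_R$ whenever $T(z)\le c_{ur}$, and then $\tilde\delta(\theta+z)-\theta=z$. Hence $c_{\tilde\delta}(\theta)\le c_{ur}$, and therefore $T(X-\theta)\le c_{ur}$. $\square$

*Proof of Theorem 3.* Rescale the coordinates so that all $\sigma_k=1$. Let $\Psi(y)=\sum_k\cosh(\lambda y_k)$, write $\delta(x)$ for the minimizer at $X=x$, and put $r(x)=x-\delta(x)$. The first order condition is $\nabla\Psi(r(x))'(\theta-\delta(x))\le0$ for all $\theta\in\Theta_R$. Adding this condition at two points $x$ and $y$ gives
$$
\big(\nabla\Psi(r(x))-\nabla\Psi(r(y))\big)'(\delta(x)-\delta(y))\ge0 .
$$
By convexity of $\Psi$, the same inequality holds with $r(x)-r(y)$ in place of $\delta(x)-\delta(y)$. Summing the two,
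$$
\big(\nabla\Psi(r(x))-\nabla\Psi(r(y))\big)'(x-y)\ge0 .
$$
Let $x$ and $y$ differ only in coordinate $k$. Since $\sinh$ is strictly increasing, it follows that $r_k(x)$ is nondecreasing in $x_k$.

Write $r=r(X)$ and $d=\hat\theta_\lambda-\theta_0=U-r$. Because $\theta_0$ is feasible, $\Psi(r)\le\Psi(U)$, which also ensures integrability. Conditional on $U_{-k}$, the variables $e^{\pm\lambda U_k}$ and $e^{\mp\lambda r_k}$ are monotone functions of $U_k$ in opposite directions. Chebyshev's association inequality and independence give
$$
E\,e^{\pm\lambda d_k}\le E\,e^{\pm\lambda U_k}\,E\,e^{\mp\lambda r_k}\le e^{\lambda^2/2}E\,e^{\mp\lambda r_k}.
$$
Summing over signs and coordinates,
$$
E\,\Psi(d)\le e^{\lambda^2/2}E\,\Psi(r)\le e^{\lambda^2/2}E\,\Psi(U)\le Ke^{\lambda^2}.
$$
By Markov's inequality, $P(\|d\|_\infty>2\lambda)\le Ke^{\lambda^2}/\cosh(2\lambda^2)\le2Ke^{-\lambda^2}=\alpha$. $\square$

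*Proof of Corollary 2.* All statements are uniform over $\mathcal P$. Let $\Delta_n=\kappa_n(\hat\theta_{ur}-\theta_0)-Z_n$, and define
$$
Y=\kappa_n\hat\theta_{ur}+\varepsilon_n\hat\Sigma^{1/2}\xi,\qquad\tilde Y=Y-\Delta_n .
$$
Given the data and $Z_n$, the total variation distance between the laws of $Y$ and $\tilde Y$ is at most $\|\hat\Sigma^{-1/2}\Delta_n\|/\varepsilon_n=o_p(1)$.

Given $\hat\Sigma$ alone, $\tilde Y\sim N(\kappa_n\theta_0,\Sigma+\varepsilon_n^2\hat\Sigma)$. The Kullback–Leibler divergence of this law from $N(\kappa_n\theta_0,(1+\varepsilon_n^2)\hat\Sigma)$ is $\frac12\sum_k(\mu_k-\log(1+\mu_k))$, where the $\mu_k$ are the eigenvalues of
$$
(1+\varepsilon_n^2)^{-1}\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)\hat\Sigma^{-1/2}.
$$
Since $\sum_k\mu_k^2=o_p(1)$, the divergence is $o_p(1)$.

By Pinsker's inequality, the joint law of $(\hat\Sigma,Y)$ is therefore within $o(1)$ in total variation of a law under which $Y\mid\hat\Sigma\sim N(\kappa_n\theta_0,(1+\varepsilon_n^2)\hat\Sigma)$. Under that law, Corollary 1(a) gives coverage of at least $1-\alpha$. $\square$
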